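\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfo}{\mathsf{o}}
\newcommand{\sfk}{\mathsf{k}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Whittle index based Q-learning can fail under every polynomial decay of exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Whittle index based Q-learning of Avrachenkov and Borkar explores with a fixed probability, at a fixed cost in average reward. We show that this cannot be repaired by letting the probability decay as $n^{-\gamma}$. For every $\gamma\in(0,1)$ we construct an indexable two-armed restless bandit, with strictly positive transition probabilities, on which the scheme with harmonic stepsizes almost surely fails to learn the indices. With positive probability the estimate of the largest index tends to $-\infty$ and the regret is linear. The example has $O(1/\gamma)$ states as $\gamma\to0$, and this order is optimal: for nondegenerate indexable arms with $d$ states and positive transition probabilities, the scheme converges with positive probability whenever $\gamma\le 3/(d+12)$.
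\end{abstract}

\section{Introduction}

Restless bandits model the sharing of a scarce resource among many Markov chains, as in scheduling, crawling and maintenance. The joint problem is too large to solve exactly, and the standard heuristic is the index policy of Whittle \cite{Whittle}. When the transition probabilities are unknown, the indices have to be learned.

Avrachenkov and Borkar \cite{AB} do this with one table of Q-values for each state. The table is updated by relative value iteration (RVI) Q-learning \cite{ABB}, while its subsidy for passivity is tuned on a slower time scale. Their convergence theorem requires every state-action pair to be sampled a positive fraction of the time. The arms are therefore chosen at random with a fixed probability $\epsilon$, and their first experiment loses $10\%$ of the reward with $\epsilon=0.1$. They suggest decreasing $\epsilon$ with time, as in \cite{Singh}, and leave regret bounds open. The suggestion is natural. Discounted Q-learning only needs every pair to be sampled infinitely often, and with suitably decreasing exploration it has polynomially sublinear regret \cite{SCMBB}.

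In this work, we determine how far the exploration can be reduced. Take the stepsizes of \cite{AB} and $\epsilon_n\sim cn^{-\gamma}$. For every $\gamma\in(0,1)$ there is a bandit on which the estimates converge to the Whittle indices with probability \emph{zero}, whatever the initial values. With positive probability the state with the largest index is eventually ranked last, so that the regret is linear (Theorem 1). On the other hand, convergence has positive probability if $\gamma\le3/(d+12)$, where $d$ is the number of states (Theorem 2). The two bounds match up to a constant factor, so the critical exponent is of order $1/d$. Both theorems have counterparts for stepsizes $1/(n\log n)$.

The example does not lack data. Each of its states is visited a positive fraction of the time under every policy, and each action is tried there polynomially often. The cause of the failure is particular to the index scheme. The table of a state with an extreme index evaluates a policy that is never played. It thus mixes entries updated in ordinary play with entries updated only by exploration, and these move at different speeds.

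It is known that unequal speeds can harm average reward algorithms. The convergence theorems of \cite{ABB,Borkar,YWS} exclude them by assumption, and \cite{CN} shows that a variant of Q-learning needs stepsizes adapted to visit counts. The closest earlier work is that of Antrobius and Zhang \cite{AZ}. They use a rank one perturbation of a cyclic chain to show that the o.d.e.\ of differential temporal difference learning can be unstable without local clocks. In their smallest example the speeds differ by a factor of $526$. Our linear instability is of the same kind. Here, however, local clocks are used, the ratio of speeds is arbitrarily close to one, and the failure is proved for the nonlinear stochastic recursion in closed loop. Other work on learning the index, such as \cite{RBAA} for discounted rewards and \cite{XL} for function approximation, gives positive results in different settings. The proof of Theorem 2 adapts the polygon method of Dmitriev and Dynkin \cite{DD}. That noise prevents convergence to an unstable point is a classical principle \cite{Pemantle}, which we prove directly in the form we need.

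Sections II and III recall the index and the scheme. Section IV gives the example and Section V the proofs.

We write $\|\cdot\|$ for the maximum norm, $\1$ for the vector of ones and $\ii$ for $\sqrt{-1}$. The positive constants $c,K$ may change from line to line. A matrix is Hurwitz if all its eigenvalues have negative real parts.

\section{Whittle index for restless bandits}

There are $N$ arms, of which exactly $M$ are active at each time, $0<M<N$. An arm has a state space $S$ with $|S|\le d$, actions $u=0$ (passive) and $u=1$ (active), a kernel $p(j|i,u)$ and rewards $r(i,u)$. All of these may depend on the arm, whose label we omit. Let $f(Q)$ be the mean of the $2|S|$ entries of a table $Q$. For a subsidy $\lambda$ put
\[
H(Q,\lambda)_{iu}=r(i,u)+(1-u)\lambda+\sum_jp(j|i,u)\max_vQ(j,v)-f(Q)-Q(i,u).
\]
We assume:

\head{(R0)} All transition probabilities are strictly positive.

\medskip\noindent
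Then $H(\cdot,\lambda)$ has a unique zero $Q^*_\lambda$. It is continuous and piecewise affine in $\lambda$, with finitely many pieces. Let $V_\lambda(i)=\max_uQ^*_\lambda(i,u)$ and $g_i(\lambda)=Q^*_\lambda(i,1)-Q^*_\lambda(i,0)$. For large $|\lambda|$ the slope of $g_i$ is $-1$. We call the bandit \emph{regular} if, in addition:

\head{(R1)} Each $g_i$ has exactly one zero $\lambda(i)$.

\head{(R2)} States of different arms have different values $\lambda(i)$, and none of the vectors $V_{\lambda(i)}$ is constant.

\medskip
Condition (R1) is indexability as used in \cite{AB}, and $\lambda(i)$ is the Whittle index. Condition (R2) only excludes coincidences. Any order $\prec$ on the states of all the arms defines a policy, which activates the $M$ arms whose current states rank highest. Ordering by index gives the Whittle policy.

\section{Q-learning with decreasing exploration}

For each state $k$ of an arm, the scheme of \cite{AB} keeps a table $Q_n=Q_n(\cdot,\cdot\,;k)$ and an estimate $\lambda_n(k)$. Let $(X_n,U_n)$ be the state and action of the arm, and $\nu(i,u,n)$ the number of visits to $(i,u)$ up to time $n$. The entry $(i,u)=(X_n,U_n)$ and the estimate are updated by
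\begin{align}
Q_{n+1}(i,u)&=Q_n(i,u)+a(\nu(i,u,n))\Big(r(i,u)+(1-u)\lambda_n(k)\nonumber\\
&\hspace{32mm}+\max_vQ_n(X_{n+1},v)-f(Q_n)-Q_n(i,u)\Big),\label{Q}\\
\lambda_{n+1}(k)&=\lambda_n(k)+b(n)\big(Q_n(k,1)-Q_n(k,0)\big).\label{lam}
\end{align}
With probability $\epsilon_n$ the active arms are chosen uniformly at random. Otherwise the arms are ranked by their estimates $\lambda_n(X_n)$. The initial values and the rule for ties are arbitrary. We write $P$ for the law of this process and $E_n=\sum_{m<n}\epsilon_m$.

\head{(A1)} The sequence $a(n)>0$ is eventually nonincreasing, and $a(n)\sim C/n$ or $a(n)\sim C/(n\log n)$ for some $C>0$. Also $0\le b(n)=o(a(n))$ and $\sum_nb(n)=\infty$.

\head{(A2)} We have $0<\epsilon_n\le1$, $\epsilon_n\to0$, $E_n\to\infty$ and
\[
\epsilon_n\,a(\lceil E_n\rceil)/a(n)\to\theta=1-\gamma\in(0,1].
\]

Condition (A1) covers the decreasing stepsizes named in \cite{AB}. We call $\gamma$ the \emph{exponent} of the exploration. For $a(n)\sim C/n$, the schedule $\epsilon_n\sim cn^{-\gamma}$ has exponent $\gamma$. For $a(n)\sim C/(n\log n)$, these schedules have exponent $0$, and $E_n=\exp((\log n)^{1-\gamma})$ gives exponent $\gamma$.

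Let $P_\prec$ be the law obtained when the arms are ranked by a fixed order $\prec$ instead of by the estimates. The iterates are the same functions of the state-action path under both laws. Say that the ranking \emph{settles on} $\prec$ if the estimates eventually compare states of different arms as $\prec$ does. The two laws give positive probability to the same finite paths, and they use the same transition rule once the ranking has settled. Therefore
\begin{equation}\label{transfer}
\text{an event on which the ranking settles on $\prec$ is $P$-null if and only if it is $P_\prec$-null.}
\end{equation}
Likewise, the null sets of $P_\prec$ do not change if the kernels and the $\epsilon_n$ are replaced by other positive ones at finitely many times.

Call $(i,u)$ \emph{fast} if $\prec$ chooses $u$ at $i$ for some states of the other arms, and \emph{slow} otherwise. Let $\Gamma$ be the diagonal matrix with entry $1$ at fast pairs and $\theta$ at slow pairs. We shall see that the tables follow $\dot Q=\Gamma H(Q,\lambda)$. Where the maximizers in $H$ are given by a policy $\varphi$, the linear part of this o.d.e.\ is
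\begin{equation}\label{A}
\A(\varphi)v=\Gamma\big(\Pi v-v-f(v)\1\big),\qquad (\Pi v)(i,u)=\sum_jp(j|i,u)\,v(j,\varphi(j)).
\end{equation}

\section{An example with circulant dynamics and restart}

\subsection{The two arms}

Let $N=2$, $M=1$ and $\gamma\in(0,1)$. Put $\eta=10^{-3}$. The example has three small parameters $q,\delta,\delta'$, to be fixed in this order. Set
\[
\kappa=q\gamma,\quad L=2\lceil1/(q\kappa)\rceil,\quad\omega=2\pi/L,\quad\rho=0.249\,\kappa\omega,\quad\pi_j=q(1+\cos\omega j).
\]
Arm 1 has a ring of states $\sfc_j,\sfs_j$ $(j\in\mathbb Z_L)$, a set $R$ of $\lceil L/q\rceil$ further states, and three states $\sfp,\sfo,\sfk$. We use the following terms.
\begin{itemize}
\item To go to \emph{site} $j$ is to go to $\sfs_j$ with probability $\pi_j$ and to $\sfc_j$ otherwise.
\item A \emph{uniform} site is drawn with probabilities $1/L$, and a \emph{tilted} site with probabilities $(1-\sin\omega j)/L$.
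\item To \emph{advance} from $j$ is to go to $\sfp$ with probability $\rho$ and to site $j+1$ otherwise.
\item To \emph{restart} is to go to $\sfo$ with probability $\eta$ and otherwise to move as if passive.
\end{itemize}
The following table defines a kernel $p^0$ and numbers $\ell_i$.
\begin{center}
\begin{tabular}{c|l|l|c}
$i$&passive&active&$\ell_i$\\\hline
$\sfk$&uniform site&restart&2\\
$\sfs_j$&advance&restart&1\\
$\sfp$&uniform site&tilted site&0\\
$\sfc_j$&advance with probability $\theta$, else stay&as passive&0\\
$i\in R$&tilted site&as passive&0\\
$\sfo$&uniform site with probability $\delta$, else stay&as passive&0
\end{tabular}
\end{center}
The states in the last three rows are called \emph{plain}. The kernel and rewards of arm 1 are
\[
p=(1-\delta')p^0+\frac{\delta'}{|S|},\qquad r(i,u)=u\ell_i+\psi(i)-\sum_jp(j|i,u)\psi(j),
\]
where $\psi(\sfc_0)=3/\delta'$ and $\psi=0$ elsewhere. The terms in $\psi$ add $\psi$ to $V_\lambda$, up to a constant. They change neither the indices nor the average rewards.

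Arm 2 has two states $+$ and $-$, and moves to each with probability $1/2$ under both actions. Its rewards are $r(+,u)=1+u\ell_+$ and $r(-,u)=u\ell_-$, so its indices are $\ell_\pm$. Lemma 4 shows that $\lambda(\sfp)<1$ and that $\lambda(i)=\ell_i$ for the other states of arm 1. We choose $\ell_\pm$ so that the Whittle order is
\[
-\ \prec\ \{\text{plain states},\ \sfp\}\ \prec\ +\ \prec\ \{\sfs_j\}\ \prec\ \sfk .
\]
Let $\prec'$ be this order with $\sfk$ moved to the bottom. Under either order, the slow pairs of arm 1 are the pairs $(\sfs_j,0)$ and one of the pairs at $\sfk$.

\subsection{The mechanism}

The table of $\sfk$ should evaluate the passive policy, under which an error travels round the ring as a lightly damped wave. The states in $R$ read this wave and dominate $f$. The slow entries respond less to $f$ than the fast ones, and this feeds the wave. The maximum at $\sfp$ turns the wave into a growing gap between the ring and $\sfo$. The gap makes restarting look bad, so the table keeps evaluating the passive policy however large the wave becomes. For the same reason $\lambda_n(\sfk)$ is driven to $-\infty$.

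\section{Convergence analysis}

Throughout, (R0), (A1) and (A2) hold. Lemmas 1--3 concern general bandits. They give the limiting o.d.e., criteria for its stability, and a way to reach a stable solution. Lemmas 4 and 5 compute the indices and the modes of the example. Lemmas 6--8 follow the table of $\sfk$.

\head{Lemma 1} Fix $\zeta>0$. Let $\tau(n)=\sum_{m=1}^na(m)$, extended linearly between integers. Under $P_\prec$, almost surely, the iterates for each state $k$ have a piecewise linear interpolation in the time $t=\tau(n)$ that satisfies, for large $t$,
\begin{equation}\label{ode}
\dot Q=\Gamma H(Q,\lambda)+\varepsilon_t,\qquad\dot\lambda=b_t\big(Q(k,1)-Q(k,0)+\varepsilon'_t\big).
\end{equation}
Here $0\le b_t\le\zeta$ and $\int b_t\,dt=\infty$. The errors $\varepsilon_t,\varepsilon'_t$, and the distance between the iterates and the interpolation, are at most
\[
\zeta\big(\|H\|+|Q(k,1)-Q(k,0)|+e^{-ct}(1+\|Q\|+|\lambda|)\big),
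\]
with $c$ independent of $\zeta$. If two solutions of (\ref{Q})--(\ref{lam}) are driven by the same path and counts from a sufficiently late time on, their difference obeys the difference of their equations (\ref{ode}), with errors at most $\zeta$ times its own norm.

\head{Proof} Fix a pair and let $\nu_n$ be its count, with mean $\bar\nu_n$. By (R0) the joint chain forgets its past geometrically fast, so $\operatorname{Var}\nu_n\le K\bar\nu_n$. Apply Chebyshev's inequality at times when $\bar\nu_n$ has grown by successive factors $1+x/4$, and use monotonicity in between. For $0<x<1$ this gives
\begin{equation}\label{count}
P_\prec\big(|\nu_n/\bar\nu_n-1|>x\text{ for some $n$ with }\bar\nu_n\ge m\big)\le K/(x^3m).
\end{equation}
The law of the joint state has a positive limit. Hence $\nu_n$ is asymptotic to a positive multiple of $n$ for a fast pair, and of $E_n$ for a slow pair. By (A1), $\tau(\nu_n)-\tau(n)$, respectively $\tau(\nu_n)-\tau(E_n)$, converges. By (A2), when $t$ advances by a fixed amount $h$, the clock $\tau(\nu_n)$ advances by $\Gamma_{iu}h+o(1)$.

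Let $I_m$ indicate that the $m$th visit to $(i,u)$ is followed by state $j$. By Azuma's inequality and $a(m)\le K/m$, almost surely for all large $\nu$,
\begin{equation}\label{noise}
\sup_{\nu'>\nu}\Big|\sum_{\nu<m\le\nu'}a(m)\big(I_m-p(j|i,u)\big)\Big|\le\nu^{-1/3}.
\end{equation}
Moreover $\nu_n^{-1/3}\le e^{-2ct}$, because $\theta t/2\le\tau(\nu_n)\le K\log\nu_n$.

Interpolate on a grid of mesh $h+o(1)$ in $t$, and put $B=1+\|Q\|+|\lambda|$. Within a cell, the change of $Q(i,u)$ consists of two sums. The first is $H_{iu}$ summed against the increments of the clock. The second is $\max_vQ(j,v)$ summed against the terms in (\ref{noise}), and over $j$. Gronwall's inequality bounds the size and total variation of $Q$ in the cell by $KB$. Summation by parts then bounds the second sum by $Ke^{-2ct}B$. Since $H$ is Lipschitz, $(Q,\lambda)$ oscillates in the cell by at most
\[
Kh\big(\|H\|+|Q(k,1)-Q(k,0)|\big)+Ke^{-2ct}B.
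\]
Freezing the iterates in the first sum and in (\ref{lam}) gives (\ref{ode}) if $h$ is small. Here $b_t$ is the sum of the $b(n)$ over the cell divided by its length. For a difference the rewards cancel, and the same estimates hold with its norm in place of $B$. \hfill$\Box$

\head{Lemma 2} Let $\Pi$ be a stochastic matrix of order at most $2d$ with one recurrent class. Let $\Gamma$ be diagonal with entries in $[1-\gamma,1]$, and $\A v=\Gamma(\Pi v-v-f(v)\1)$.

(a) $\A$ has no real eigenvalue $\mu\ge0$.

(b) $\A$ is Hurwitz if $\Gamma_l=1$ for every nonzero column $l$ of $\Pi$.

(c) $\A$ is Hurwitz if $\gamma\le3/(d+12)$.

\head{Proof} The matrix $G=\Gamma(\Pi-I)$ is a Markov generator, so its nonzero eigenvalues have negative real parts. Suppose $\A v=\mu v$ with $v\ne0$ and $\re\mu\ge0$. If $f(v)=0$, then $\mu=0$ and $v$ is constant, hence zero. If $\mu=0$, averaging with the stationary law of $\Pi$ gives $f(v)=0$. So we may scale $v$ to get
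\[
f(v)=\mu\ne0,\qquad Gv=\mu(v+\Gamma\1).
\]
For real $\mu>0$, the vector $v=-\mu(\mu-G)^{-1}\Gamma\1$ is negative. This contradicts $f(v)=\mu$ and proves (a).

In (b), the nonzero columns form a closed set, on which $v=-1$. Then $v_l=-\Gamma_l(1+\mu)/(\mu+\Gamma_l)$ for all $l$. These numbers have negative real parts, which is again a contradiction.

For (c), put $\varepsilon=\gamma/2$ and $h=v+(1-\varepsilon)\1$. Then $Gh=\mu(h+h')$ with $\|h'\|\le\varepsilon$, and $\|h\|\ge|f(h)|\ge1-\varepsilon$. By conjugation we may assume that $\beta=\arg\mu\in[0,\pi/2]$. Let $\phi(x)=\max_l\re(e^{-\ii x}h_l)$, the support function of the polygon spanned by the points $h_l$. At a maximizing $l$ we have $\re(e^{-\ii x}(Gh)_l)\le0$, and for almost every $x$ also $\phi'(x)=\im(e^{-\ii x}h_l)$. Hence
\[
\phi\cos\beta-\phi'\sin\beta\le\varepsilon .
\]
At a maximum of $\phi$ this gives $\|h\|\cos\beta\le\varepsilon$.

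Suppose $\|h\|\sin\beta>2\pi\varepsilon$ and put $\varepsilon_1=\varepsilon/\sin\beta$. Then $\phi'\ge-\varepsilon_1$ wherever $\phi\ge0$. Following $\phi$ for one period from its maximum gives $\phi\ge\phi_0:=\|h\|-2\pi\varepsilon_1>0$. The circle splits into at most $2d$ arcs, one for each vertex, and on each arc $\phi''=-\phi\le-\phi_0$. So at distance $x$ before the end of an arc, $\phi'\ge-\varepsilon_1+\phi_0x$. If the arcs have lengths $x_l$, then
\[
0=\int_0^{2\pi}\phi'\ge-2\pi\varepsilon_1+\frac{\phi_0}2\sum_lx_l^2\ge-2\pi\varepsilon_1+\frac{\pi^2\phi_0}{d}.
\]
Thus in all cases $\|h\|\sin\beta\le(2d/\pi+2\pi)\varepsilon$. Together with the bound on $\|h\|\cos\beta$, this gives $1-\varepsilon\le\|h\|\le(2d/\pi+7)\varepsilon$. Hence $\gamma(d/\pi+4)\ge1$, which contradicts the hypothesis. \hfill$\Box$

\medskip
Part (b) says that a table which evaluates the policy being played is linearly stable for every $\gamma$. This is the situation of ordinary RVI Q-learning near its solution.

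For the next lemma, choose for each arm a vector $\chi$ whose entries sum to zero, such that $\chi\cdot V_{\lambda(k)}\ne0$ for all $k$. This is possible by (R2). Let $\varphi_k$ be the optimal policy for subsidies just above $\lambda(k)$ if this number is positive, and just below $\lambda(k)$ if it is negative.

\head{Lemma 3} Let the bandit be regular and let $\xi,\zeta>0$ be small. For some arbitrarily large $t_1$, the following hold together with positive $P_\prec$-probability:
\begin{itemize}
\item equation (\ref{ode}) holds for $t\ge t_1$;
\item at time $t_1$, the iterates of every state $k$ are within $\xi$ of $(Q^*_{\lambda(k)},\lambda(k))$;
\item $\lambda_n(k)\to\lambda(k)$ for every $k$ such that $\A(\varphi_k)$ is Hurwitz.
\end{itemize}

\head{Proof} Put $W=Q-Q^*_\lambda$ and $\Lambda=|\lambda-\lambda(k)|$. By (R1), $|g_k(\lambda)|$ lies between two positive multiples of $\Lambda$.

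1.\ Suppose first that every step explores. Then (\ref{ode}) holds with $\Gamma=I$. We have $H=\Pi_tW-W-f(W)\1$ for a stochastic matrix $\Pi_t$ whose rows share a fixed positive mass. Along this vector field the span of $W$ decays exponentially, and $\frac d{dt}f(W)=-f(W)+O(\operatorname{span}W)$. Take $\|W\|_*=\operatorname{span}W+c|f(W)|$ with $c$ small. Then (\ref{ode}) gives
\begin{equation}\label{lyap}
\frac d{dt}\|W\|_*\le-c\|W\|_*+K\zeta(\Lambda+e^{-ct}),\qquad
\dot\Lambda\le b_t\big(-c\Lambda+K\|W\|_*+K\zeta e^{-ct}\big).
\end{equation}
For large $K'$ and small $\zeta$, the quantity $\max(\Lambda,K'\|W\|_*,e^{-ct})$ decreases at relative rate at least $cb_t$. So the iterates converge almost surely, as in \cite{AB}.

2.\ Add $\varsigma\chi$ to all active rows of the kernel, with $\varsigma>0$ small. The vector $V_\lambda$ then solves the new optimality equation for the subsidy $\lambda+\varsigma\,\chi\cdot V_\lambda$, with the same maximizers. This subsidy is an increasing function of $\lambda$. So the perturbed arm satisfies (R0) and (R1), with indices $\lambda(k)+\varsigma\,\chi\cdot V_{\lambda(k)}$.

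3.\ We now change $P_\prec$ at finitely many times. Take $\theta'<\theta$ close to $\theta$, then $T_1$, $T$ and $n_0$ large in this order. Put $t_0=\tau(n_0)$ and $t_1=t_0+T_1$. Use the perturbed kernels until time $t_0-T$ and the true ones afterwards. Explore at every step before $n_0$. From then on, use the exploration probabilities whose partial sums $\tilde E_n$ satisfy
\[
\tau(\tilde E_n)=\max\{\tau(E_n),\ t_0+\theta'(\tau(n)-t_0)\}.
\]
These lie in $(0,1]$, since $\tau$ is eventually concave. They equal $\epsilon_n$ for large $n$, and by (A1) they are as small as we wish after time $t_0+T_1/2$.

The bounds (\ref{count}) and (\ref{noise}) are uniform over these changes. Hence, with probability tending to one as $n_0\to\infty$, equation (\ref{ode}) holds with $\Gamma=I$ on $[t_0-T+T_1,t_0]$, and with the $\Gamma$ of $\prec$ after $t_1$. In each of the two gaps of length $T_1$, every clock advances by at most $T_1+K$. So $\|W\|$ grows there by a factor depending only on $T_1$, apart from a term that vanishes as $n_0\to\infty$. The change of $\lambda$ on $[t_0-T,t_1]$ also vanishes. By steps 1 and 2, at time $t_1$ the estimate is as close as we wish to the perturbed index, and $W$ is as small as we wish.

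4.\ Let $\A(\varphi_k)$ be Hurwitz, and now let $\|\cdot\|_*$ be a Lyapunov norm for it. Near $\lambda(k)$ we have $|g_i(\lambda)|\ge c\Lambda$ for all $i$. Consider the region
\[
\max(K'\|W\|_*,e^{-ct})\le\Lambda\le\Lambda_{t_1}
\]
on the chosen side of $\lambda(k)$. For large $K'$ the maximizers in this region are given by $\varphi_k$. So (\ref{lyap}) holds there, and $-Kb_t\Lambda\le\dot\Lambda\le-cb_t\Lambda$. Since $b_t\le\zeta$, each term of the maximum decreases faster than $\Lambda$ whenever it equals $\Lambda$. Thus the region is never left and $\Lambda\to0$. \hfill$\Box$

\medskip
We turn to the example.

\head{Lemma 4} Arm 1 satisfies (R1), with $\lambda(\sfp)<1$ and $\lambda(i)=\ell_i$ for $i\ne\sfp$. Also $V_\lambda(\sfc_0)>V_\lambda(\sfo)$ for all $\lambda$, and the bandit is regular. The policy $\prec'$ earns strictly less than the Whittle policy.

\head{Proof} Up to a constant, $V_\lambda-\psi$ is the optimal value $v$ of the problem with kernel $p^0$, discount factor $1-\delta'$ and rewards $u\ell_i+(1-u)\lambda-\lambda^+$. Every state has an action with nonnegative reward, so $0\le v\le2/\delta'$. This gives $V_\lambda(\sfc_0)>V_\lambda(\sfo)$. At plain states $g_i(\lambda)=-\lambda$.

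The state $\sfk$ is never entered under $p^0$. For $\lambda\ge1$ we therefore have $v=0$ off $\sfk$, and $g_i(\lambda)=\ell_i-\lambda$ for all $i$. Let $\lambda<1$ and $v^*=\max_{i\ne\sfk}v(i)>0$. Off $\sfk$, only the pairs $(\sfs_j,1)$ have positive reward, so one of them attains $v^*$. Hence
\begin{equation}\label{maxp}
v^*\le1-\lambda+(1-\delta')\big((1-\eta)v^*+\eta v(\sfo)\big),\quad\text{so}\quad(1-\delta')\eta\,(v^*-v(\sfo))<1-\lambda.
\end{equation}
It follows that $g_{\sfs_j}(\lambda)>0$ and $g_\sfk(\lambda)>0$.

On each of $(-\infty,0]$ and $[0,1]$, the optimal actions off $\sfp$ are now known. By policy improvement, $g_\sfp$ has the sign of the advantage of activating $\sfp$ under either of the two remaining policies. On $(-\infty,0]$, the advantage under the all-active policy is affine with slope $-1$. On $[0,1]$ the advantage is affine and negative at $1$. So $g_\sfp$ has exactly one zero, and it lies below $1$. For arm 2 we have $V_\lambda(+)-V_\lambda(-)\ge1$. This proves regularity.

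Under either order, arm 1 is a Markov chain. Omit $\psi$, average over arm 2 and subtract $(1+\ell_+)/2$. The total reward per step is then $0$ at $\sfp$ and at the plain states, and lies in $(0,1)$ at the $\sfs_j$. At $\sfk$ it is $2-\ell_+/2>3/2$ under $\prec$ and $\ell_-/2<0$ under $\prec'$. The average reward is $\delta'$ times the mean of the corresponding discounted values, and these differ only at $\sfk$. The argument for (\ref{maxp}) shows that a restart costs less than $1$ in discounted value. So the value at $\sfk$ is larger under $\prec$. \hfill$\Box$

\medskip
In Lemmas 5--8 we consider only the table of $\sfk$, under $P_\prec$ or $P_{\prec'}$. Parameters are made small in the order $q,\xi,\delta,\zeta,\delta'$. Fix $\theta_0\le\theta$, with $\theta_0>0$. The symbol $o(\cdot)$ now refers to $q\to0$, uniformly for $\theta\in[\theta_0,1)$. The constants $K$, $c$ and those in $O(\cdot)$ depend only on $\theta_0$. Constants $K_q$ may also depend on $q$ and $\gamma$, and those in $O_*(\cdot)$ on $\xi$ and $\delta$ as well.

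Define $Y$ by $Q(i,u)=Y(i,u)+\psi(i)+u(\ell_i-\lambda)+c_\lambda$, where the scalar $c_\lambda$ makes $f(Q)=f(Y)+\lambda$. The correct solution is $(Y,\lambda)=(0,2)$. Put
\[
A(i)=Y(i,1)-Y(i,0),\qquad J(i)=(A(i)+\ell_i-\lambda)^+,\qquad B=1+\|Y\|+|\lambda|.
\]
Then $H_{iu}=\sum_jp(j|i,u)(Y(j,0)+J(j))-f(Y)-Y(i,u)$. Let $\A$ be the matrix (\ref{A}) for $p^0$ and the passive policy. Let $J^0$ equal $J$ at $\sfp$ and at the $\sfs_j$, and $0$ elsewhere. For large $t$, equation (\ref{ode}) becomes
\begin{equation}\label{Y}
\dot Y=\A Y+\Gamma p^0J^0+\mathcal R,\qquad\|\mathcal R\|=O\big(\zeta B+\max_{i\text{ plain}}J(i)\big).
\end{equation}
At a plain state the two actions are fast and have the same kernel, so
\begin{equation}\label{plain}
\dot A(i)=-A(i)+O(\zeta B).
\end{equation}
On the ring we use the coordinates $Y(\sfs_j,1)$, $A(\sfc_j)$ and
\[
y_j=\pi_jY(\sfs_j,0)+(1-\pi_j)Y(\sfc_j,0),\qquad w_j=Y(\sfs_j,0)-Y(\sfc_j,0).
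\]
Let $\mathcal V$ be the space of tables for which these four sequences contain only the harmonics $0,\pm1$, and the entries for each action are constant on $R$. Let $\mathcal V'$ be the complement formed by the higher harmonics and the zero-sum vectors on $R$. Write $|\cdot|_1$ for the mean absolute value of the ring entries. Finally, put
\[
\varrho=\theta\rho,\qquad F=\varrho J(\sfp)+\frac{\theta(1-\rho)}L\sum_j\pi_jJ(\sfs_j)\ge0 .
\]

\head{Lemma 5} There is an $\A$-invariant splitting $Y=Y^0+x+x'$, with $Y^0,x\in\mathcal V$ and $x'\in\mathcal V'$. The part $Y^0$ has coordinates $D\in\mathbb R$ and $z\in\mathbb C$, and $\|Y^0\|\le(1+o(1))|D|+K|z|$. Apart from the contributions of $\mathcal R$ and of exponentially decaying initial values,
\begin{gather}
\dot z=(\sigma+\ii\Omega)z+O(F),\qquad\dot D=-\delta_1D+(1+o(1))F,\label{modes}\\
\|x_t\|\le K\int^te^{-\theta(t-s)/2}F_s\,ds,\qquad|x'_t|_1\le K\int^te^{-\varrho(t-s)}F_s\,ds.\label{stable}
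\end{gather}
Here $\sigma=(1/249+o(1))\varrho$, $\varrho=o(\Omega)$, and $\delta_1>0$ tends to $0$ with $\delta$. If all $J(\sfs_j)$ vanish, the term $O(F)$ is $o(F)$ and $x'$ is not forced. Up to errors $o(|D|+|z|)+O(\|x\|)$,
\begin{equation}\label{adv}
A(\sfp)=\tfrac12\im z,\qquad A(\sfk)=-\eta D,\qquad A(\sfs_j)\le-\eta(D-|z|)+2\|x'\|.
\end{equation}

\head{Proof} Under $\dot Y=\A Y$, with $f=f(Y)$,
\[
\dot y_j=\theta\big((1-\rho)y_{j+1}+\rho Y(\sfp,0)-y_j\big)-(1-\kappa-\kappa\cos\omega j)f,\qquad\dot w_j=-\theta w_j+\gamma f .
\]
The states off the ring, and $f$ itself, see only the harmonics $0,\pm1$. So $\mathcal V$ and $\mathcal V'$ are invariant. On $\mathcal V'$, the sequence $y$ contracts at rate $\varrho$ in the mean norm, and the other coordinates relax at rate $\theta$ or $1$. The forcing $\Gamma p^0J^0$ is nonnegative. Its mean over the $y_j$ is $F$, and its entries off the ring are $O(F)$. Hence its part in $\mathcal V$ has norm $O(F)$, and its part in $\mathcal V'$ has mean norm $O(F)$. This proves the bound on $x'$.

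The dimension of $\mathcal V$ is $20$ for every $q$. On $\mathcal V$ write $y_j=\bar y+\re(z_0e^{\ii\omega j})$, and let $y_R$ be the mean of the entries on $R$. With $\mu_0=\theta((1-\rho)e^{\ii\omega}-1)$,
\[
\dot z_0=\mu_0z_0+\kappa f,\qquad\dot{\bar y}=\varrho(Y(\sfp,0)-\bar y)-(1-\kappa)f,\qquad\dot y_R=\bar y+\tfrac12\im z_0-y_R-f.
\]
First take $\delta=0$. As $q\to0$, the matrix of $\A$ on $\mathcal V$ tends to a limit in which $f=y_R$. The limit conserves $z_0$ and $D_0=\bar y-Y(\sfo,0)$, and its remaining $17$ eigenvalues are $-1$ or $-\theta$. On its kernel we have $\bar y=-\frac12\im z_0$ and
\[
A(\sfp)=\tfrac12\im z_0,\qquad A(\sfk)=-\eta D_0,\qquad A(\sfs_j)=-\eta\big(D_0+\re(z_0e^{\ii\omega j})\big).
\]
For small $q$ there are thus three eigenvalues near $0$, which define $Y^0$. The others define $x$ and give its bound in (\ref{stable}).

One of the three eigenvalues is $0$. Its eigenvector has $f=0$, $z_0=0$ and $D_0=1$. To find the other two, try $\mu=\mu_0+\kappa\theta\omega h$ with $|h|\le1$. Solve the eigenvector equations with $f$ replaced by the number $\mu$, treating $\re z_0$ and $\im z_0$ as separate unknowns. The value obtained for $\im z_0$ is
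\[
Z=\frac{\kappa\mu\,\im\mu_0}{(\mu-\mu_0)(\mu-\bar\mu_0)}=\frac{1+o(1)}{2h},
\]
and that for $\re z_0$ is $(\ii+o(1))Z$. The entries on $R$ and at $(\sfp,1)$ equal $(\bar y+Z/2-\mu)/(1+\mu)$. The other entries off the ring, the means of the four families of ring entries, and $\bar y$ are all $-1+o(1)$. We have an eigenvector exactly when its mean is $\mu$, which reads $(1+o(1))Z=2+o(1)$. The error terms are analytic in $h$, so Rouch\'e's theorem gives a root $h=\frac14+o(1)$. Since $\omega^2=o(\kappa\omega)$, this root has
\[
\re\mu=\theta\kappa\omega\big(\tfrac14-0.249+o(1)\big)=(1/249+o(1))\varrho,\qquad\im\mu=(1+o(1))\theta\omega .
\]

The eigenvectors just found show that the modal coordinates $D,z$ can be normalized to converge to $D_0,z_0$ as linear forms on $\mathcal V$. This gives (\ref{modes}) and (\ref{adv}). The forcing due to $J(\sfp)$ is constant round the ring, which gives the statement for $J(\sfs_j)=0$. All these estimates persist for small $\delta>0$. The simple eigenvalue $0$ moves to a real number $-\delta_1$, which is negative by Lemma 2(a). \hfill$\Box$

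\medskip
Let $\mathcal L$ be the event that, for all large $n$,
\begin{equation}\label{linear}
\|Y_n\|\le10,\qquad|\lambda_n(\sfk)-2|\le1,\qquad J_n(i)=0\ \text{ for all }i\ne\sfk .
\end{equation}

\head{Lemma 6} Suppose that (\ref{ode}) holds from a large time $t_1$ on, and that at time $t_1$
\begin{equation}\label{start}
|z|+\|x\|+\|x'\|\le\xi^2,\qquad|D|\le8,\qquad|\lambda-2|\le\tfrac12 .
\end{equation}
Then either $\mathcal L$ occurs or $\lambda_n(\sfk)\to-\infty$.

\head{Proof} While $|z|<\xi$, the bounds $\|x\|+\|x'\|\le K_q\xi^2$, $|D|\le8$ and $|\lambda-2|\le\frac12$ persist. Indeed, by Lemma 5 they give $A(i)+\ell_i-\lambda<-\frac14$ for all $i\ne\sfk$. So $F=0$, and $x,x',D$ decay up to terms $O_*(\zeta)$. They also give $|A(\sfk)|<\frac14$, so $\lambda$ cannot leave its interval. If $|z|$ never reaches $\xi$, then $\mathcal L$ occurs.

Otherwise let $t_2$ be the first time at which $|z|=\xi$. Consider the maximal interval after $t_2$ on which
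\begin{equation}\label{boot}
B\le\xi^{-2}|z|,\qquad J(\sfp)\le|z|,\qquad J(i)\le\sqrt\zeta\,|z|\ \text{ for }i\ne\sfp,\sfk .
\end{equation}
On this interval $\dot z=(\sigma+\ii\Omega)z+o(\varrho|z|)$. So $|z|$ grows at rate $(1+o(1))\sigma$, and $z$ rotates at speed $(1+o(1))\Omega$. Integrating (\ref{ode}), (\ref{plain}), (\ref{modes}) and (\ref{stable}) gives
\begin{gather*}
\|x\|+\|x'\|=o(|z|),\qquad|D|\le8+300|z|,\qquad|\lambda-\lambda_{t_2}|=O_*(\zeta|z|),\\
|A(i)|\le K_q\xi^2+O_*(\zeta|z|)\quad\text{for plain }i.
\end{gather*}
By (\ref{adv}),
\[
\tfrac12(\im z)^+-3-o(|z|)\le J(\sfp)\le(\tfrac12+o(1))|z| .
\]

Suppose $t\ge t_2+100/\varrho$. On $[t-100/\varrho,t]$ we have $|z|\ge\frac23|z_t|$, and the number of turns made by $z$ tends to infinity as $q\to0$. The mean of $(\sin)^+$ is $1/\pi$, and $F\ge\varrho J(\sfp)\ge0$. Hence (\ref{modes}) gives $D_t\ge-8+(\frac{100}{3\pi}-o(1))|z_t|-301$, and so
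\begin{equation}\label{pump}
D\ge10|z|-310 .
\end{equation}
For earlier $t$ this is immediate, since then $|z|\le2\xi$. By (\ref{adv}) and (\ref{pump}),
\[
A(\sfs_j)+1-\lambda\le-9\eta|z|+310\eta-\tfrac12+o(1+|z|)<0 .
\]
So $J(\sfs_j)=0$. Also $J(i)=O_*(\zeta|z|)$ for plain $i$, and $B\le K(1+|z|)$. All the inequalities in (\ref{boot}) therefore hold strictly, and the interval is $[t_2,\infty)$.

Now (\ref{adv}) and (\ref{pump}) show that $Q(\sfk,1)-Q(\sfk,0)=A(\sfk)+2-\lambda\le-\eta|z|$ for large $t$. The iterates are within $O(\zeta B)$ of the interpolation, so $Q_n(\sfk,1)-Q_n(\sfk,0)\to-\infty$. By (\ref{lam}), $\lambda_n(\sfk)\to-\infty$. \hfill$\Box$

\head{Lemma 7} If (\ref{ode}) holds for large $t$ and $\lambda_n(\sfk)\to2$, then (\ref{start}) holds at arbitrarily large times.

\head{Proof} The table is not assumed to be bounded. Put
\[
\hat D_t=\sup_{s\le t}e^{-2\delta_1(t-s)}\max(1,|D_s|),\qquad\hat B_t=\sup_{s\le t}e^{-2\delta_1(t-s)}B_s .
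\]
Everything below is for large $t$. Since $\lambda>0$, we have $J(i)\le|A(i)|$ at plain states. So (\ref{plain}) gives $\|\mathcal R\|=O(\zeta\hat B)$.

1.\ In this step we omit terms $O_*(\zeta\hat B)$. Multiply the equation for $D$ by $e^{-\varrho(t-s)}$ and integrate by parts. Since $\delta_1\le\varrho/4$, we get $\int^te^{-\varrho(t-s)}F_s\,ds\le K\hat D_t$. By (\ref{stable}), $\|x\|+|x'|_1\le K\hat D$. On $[t-1/\varrho,t]$ we have $z_s=e^{(\sigma+\ii\Omega)(s-t)}z_t+O(\hat D_t)$. So (\ref{adv}) gives
\[
K\hat D_t\ge\varrho\int_{t-1/\varrho}^tJ_s(\sfp)\,ds\ge c|z_t|-K\hat D_t .
\]
Thus $|z|\le K\hat D$. With the omitted terms restored, $B\le K_q\hat D+O_*(\zeta\hat B)$. Hence $\hat B\le K_q\hat D$, and the omitted terms are $O_*(\zeta\hat D)$.

2.\ By step 1, both $J(\sfp)$ and the mean of the $J(\sfs_j)$ are $O(\hat D)$. Since $\pi_j\le2q$, we get $F=o(\hat D)$, and then $\|x\|=o(\hat D)$. Therefore
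\begin{equation}\label{drift}
\dot\lambda=b_t\big(2-\lambda-\eta D+o(\hat D)\big).
\end{equation}

3.\ Since $F\ge0$, we have $\dot D\ge-\delta_1D-\frac12\delta_1\hat D$. While $\hat D>\max(1,D)$, this makes $\hat D$ decrease at relative rate at least $\delta_1/2$. Once $\hat D=\max(1,D)$, it preserves that equality. So eventually $\hat D=\max(1,D)$. If $D\ge1$ for all large $t$, then (\ref{drift}) gives $\dot\lambda\le-\eta b_t/2$, which contradicts $\lambda\to2$. Hence $\hat D_t=1$ at arbitrarily large times $t$.

4.\ For such a $t$, on $[t-1/\delta_1,t]$ we have $|D|\le e^2<8$, $B\le K_q$ and $\int F\le K$. Some subinterval of length $\delta_1^{-1/2}$ has $\int F\le K\delta_1^{1/2}$. To reach its midpoint, integrate the equations for $x,x'$ forwards from its left end, and the equation for $z$ backwards from its right end. At the midpoint,
\[
|z|+\|x\|+\|x'\|\le K_q\big(\delta_1^{1/2}+e^{-\sigma/(2\sqrt{\delta_1})}\big)+O_*(\zeta).
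\]
This is at most $\xi^2$ for small $\delta$ and $\zeta$. \hfill$\Box$

\head{Lemma 8} The event $\mathcal L$ is null under $P_\prec$ and under $P_{\prec'}$.

\head{Proof} Write $\Pr$ for either law. Fix $n_0$, and let $\mathcal L_n$ be the event that (\ref{linear}) holds from $n_0$ to $n$. It suffices to prove $\Pr(\mathcal L_\infty)=0$.

Put $\sfc=\sfc_0$ and $\sfc'=\sfc_{L/2}$. Consider two blocks for the times $n+1,\dots,n+4$. In both, arm 2 stays at $+$ and arm 1 is passive. Arm 1 visits $\sfc,\sfc,\sfc',\sfc'$ in the first block and $\sfc,\sfc',\sfc,\sfc'$ in the second. Given the past, each block has probability at least some $p_*>0$ independent of $n$. Both lead to the same state and the same counts. Pair each path containing the first block with the path obtained by substituting the second.

Take a pair of paths in $\mathcal L_n$, with $n$ large. Their iterates at time $n+4$ differ only in the entries $(\sfc,0)$ and $(\sfc',0)$. To first order in the stepsizes, the differences are $-a\Delta$ and $a'\Delta$. Here $a,a'$ are the two current stepsizes, and $\Delta=Q_n(\sfc,0)-Q_n(\sfc',0)\ge3/\delta'-20>0$. The two sites are opposite on the ring, so their contributions to $z_0$ add. Hence the $z$-coordinate of the difference has modulus at least $1/L$ times the norm of the difference.

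Suppose that both paths lie in $\mathcal L_\infty$ and that Lemma 1 applies from time $n$ on. By (\ref{linear}), the difference of $(Y,\lambda)$ obeys the linear equation with matrix $\A\oplus0$, up to $O(\zeta)$ times its norm. This matrix expands $z$ at rate $\sigma$ and is nonexpansive, in a suitable norm, on the complementary invariant space. For small $\zeta$, the ratio of the complementary part to $|z|$ therefore stays bounded, and $|z|\to\infty$. This contradicts (\ref{linear}). So one of the two paths lies in $\mathcal L_n\setminus\mathcal L_\infty$.

The substitution changes probabilities by a factor of at most $1/p_*$. Hence
\[
p_*\Pr(\mathcal L_n)\le(1+1/p_*)\Pr(\mathcal L_n\setminus\mathcal L_\infty)+\Pr(\text{the estimates of Lemma 1 fail after }n).
\]
The right side tends to $0$ as $n\to\infty$. \hfill$\Box$

\medskip
We can now prove the main results.

\head{Theorem 1} For every $\gamma\in(0,1)$ there is a regular bandit with $N=2$ and $M=1$ such that the following hold for all stepsizes satisfying (A1), all exploration schedules of exponent $\gamma$, and all initial values.

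(a) Almost surely, the estimates do not all converge to the Whittle indices.

(b) With positive probability, the estimate of the largest index tends to $-\infty$, all other estimates converge to the Whittle indices, and the running average reward converges to a limit strictly below the average reward of the Whittle policy.

For $\gamma\le1/2$, the arms have at most $K_0/\gamma$ states, where $K_0$ is an absolute constant.

\head{Proof} Take the example of Section IV, which is regular by Lemma 4. Arm 1 has $O(q^{-3}/\gamma)$ states, and $q$ depends only on $\theta_0$. Taking $\theta_0=1/2$ gives the last assertion.

(a) If all estimates converge to the indices, the ranking settles on $\prec$. By (\ref{transfer}), it is enough to show that $P_\prec(\lambda_n(\sfk)\to2)=0$. By Lemmas 1, 7 and 6, this event is contained in $\mathcal L$ up to a null set. Now apply Lemma 8.

(b) Apply Lemma 3 to $\prec'$. For arm 1, let $\chi$ be $1$ at $\sfo$, $-1$ at $\sfc_0$ and $0$ elsewhere. By Lemma 4, $\chi\cdot V_\lambda<0$. So for $i\ne\sfk$, the policy $\varphi_i$ is optimal for a subsidy below $1$, and it activates every $\sfs_j$. Under such a policy and the kernel $p^0$, only fast pairs are entered, and $\sfo$ is reachable from every state. By Lemma 2(b) and continuity, $\A(\varphi_i)$ is Hurwitz for small $\delta'$. All pairs of arm 2 are fast under $\prec'$, so its matrices are Hurwitz too.

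With positive $P_{\prec'}$-probability, then, all estimates other than $\lambda_n(\sfk)$ converge to the indices, and the table of $\sfk$ satisfies the hypothesis of Lemma 6. On this event $\lambda_n(\sfk)\to-\infty$ almost surely, by Lemmas 6 and 8. So the ranking settles on $\prec'$. Under $P_{\prec'}$ the running average reward converges to the average reward of the policy $\prec'$, by (\ref{count}) and $\epsilon_n\to0$. The claim follows from (\ref{transfer}) and Lemma 4. \hfill$\Box$

\head{Theorem 2} Consider any regular bandit whose arms have at most $d$ states. Assume (A1) and (A2) with $\gamma\le3/(d+12)$. Then, for all initial values, the estimates all converge to the Whittle indices with positive probability.

\head{Proof} By Lemma 2(c), every $\A(\varphi)$ is Hurwitz. Apply Lemma 3 to the Whittle order, and then (\ref{transfer}). \hfill$\Box$

\section{Conclusions}

Among the schedules in (A2), the scheme of \cite{AB} has a chance of converging on every regular bandit if and only if the exponent is zero. For large $d$, the infimum of the exponents at which it can fail almost surely on $d$ states lies between $3/(d+12)$ and $K_0/d$. With harmonic stepsizes, exponent zero means exploring $n^{1-o(1)}$ times in $n$ steps, and each schedule $cn^{-\gamma}$ with $0<\gamma<1$ risks linear regret on some bandit.

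The constant $K_0$ is large, and we have not estimated the probability in Theorem 1(b). Schedules such as $\epsilon_n=c/n$, for which the limit in (A2) is zero, are not covered. Theorem 2 does not assert almost sure convergence. It does indicate a possible remedy, since with stepsizes $1/(n\log n)$ the schedules $cn^{-\gamma}$, $0<\gamma<1$, all have exponent zero. It remains to find regret bounds for that choice.

\end{document}
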